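\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[numbers]{natbib}
\setlist{nosep}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\SOS}{S_{\rm OS}}
\newcommand{\NCC}{\mathcal F_{\rm NC\text{-}C}(L,\Delta,D_Y)}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of the Lower Bound for Variance-Reduced Algorithms\\
in Nonconvex--Concave Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the lower bound
$\Omega(L^2D_Y\Delta\varepsilon^{-3}
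+L^3D_Y^2\Delta\sigma^2\varepsilon^{-6})$
of Song and Xu for stochastic nonconvex--concave minimax optimization.
The bound applies to zero-respecting randomized algorithms that query a
mean-square-smooth oracle in same-sample batches. The original proof
obtains the second term from a product-weighted chain and takes the first
from an external deterministic bound, which is stated as a hypothesis.
We obtain both terms from one family of instances, in the same parameter
range and without that hypothesis. The value function is a separable
function whose critical points are the vertices of a cube, plus bumps with
disjoint supports. At most one dual block is coupled to the primal variable
at any point, so the estimates are automatically independent of the number
of blocks. The same instances give the bounded-variance lower bound for
nonconvex--strongly-concave problems.
\end{abstract}

\noindent\textbf{Keywords:} minimax optimization, oracle complexity,
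variance reduction, mean-square smoothness, zero-chains

\section{Introduction}

Many robust learning problems take the form
\[
\min_{x\in X}\Phi(x),\qquad \Phi(x):=\max_{y\in Y}F(x,y),
\]
with $X$ closed and convex and $Y$ compact and convex. In the
nonconvex--concave (NC--C) setting, $F$ has an $L$-Lipschitz gradient and is
concave in $y$, and the goal is a point at which the Moreau envelope of
$\Phi$ has gradient norm at most $\varepsilon$. Let $D_Y$ bound the radius
of $Y$, let $\Delta$ bound the initial gap of $\Phi$, and let $\sigma^2$
bound the variance of the gradient oracle.

Song and Xu~\cite{song-xu} showed that variance reduction does not remove
the $\varepsilon^{-6}$ cost of this task. Their main theorem states that
zero-respecting algorithms need
\begin{equation}\label{eq:rate}
\Omega\left(\frac{L^2D_Y\Delta}{\varepsilon^3}
+\frac{L^3D_Y^2\Delta\sigma^2}{\varepsilon^6}\right)
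\end{equation}
oracle rounds, even if the oracle is mean-square smooth and each sample may
be used at many points.

A hard instance for \eqref{eq:rate} has about $L\Delta/\varepsilon^2$
stages, each with its own block of dual variables. The difficulty is to fit
the maximizers of all these blocks into one bounded set while keeping the
objective smooth and the gradient of $\Phi$ large. Song and Xu do this with
weights built from products of activations. Many of these weights can be
nonzero at once, and much of their proof goes into controlling the
interactions. Our aim is to avoid that analysis by using weights of which
at most one is nonzero at any point.

\subsection{Related work}

\paragraph{Nonconvex optimization.}
Zero-chains go back to Nesterov's tridiagonal quadratic~\cite{nesterov}.
Carmon et al.~\cite{carmon,carmon-ii} formalized them, together with
zero-respecting algorithms, and applied them to stationary points.
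Hiding the next coordinate behind a Bernoulli variable is the technique of
Arjevani et al.~\cite{arjevani}. Perturbing a fixed function by bumps with
disjoint supports is also a familiar device in lower bounds; a recent
zeroth-order example is~\cite{zhang-zo}.

\paragraph{Nonconvex--concave minimax optimization.}
The deterministic term in \eqref{eq:rate} was proved by Wu et
al.~\cite{wu}, Pan et al.~\cite{pan}, and Zhang et al.~\cite{zxs}.
The result of~\cite{pan} covers arbitrary deterministic algorithms, which
we do not treat. The instance of~\cite{zxs} is a polynomial in which, as
here, each primal coordinate follows a path of dual coordinates.
Wu et al.\ also prove an $\varepsilon^{-6}$ bound under bounded variance
alone. They use a separable term to force each coordinate toward one of two
regions and then examine a transition between them. Our gradient barrier
follows this pattern, without their normalized couplings and auxiliary
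primal variables. Upper bounds of order $\varepsilon^{-6}$, with and without
variance reduction, are given in~\cite{spde}.

The closest work is~\cite{song-xu}. We keep its idea of placing the noise
on the quadratic dual term, which is what yields mean-square smoothness.
We also keep the form of its primal--dual coupling, its passage to the
Moreau envelope, and its use of Markov's inequality. All of these steps are
proved below.

\paragraph{Nonconvex--strongly-concave minimax optimization.}
Inserting a quadratic dual path between consecutive primal coordinates
comes from the nonconvex--strongly-concave (NC--SC) lower bound of Li et
al.~\cite{li}; see also~\cite{zhang-ncsc}. The anchored path that we use
appears in~\cite{carmon-ii,wu}. With $\kappa$ the dual condition number,
the bounded-variance rate $\kappa\varepsilon^{-4}$ is proved
in~\cite{zwy,song-xu}.

\subsection{Main results and contributions}

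The rates in this paper are known. The contribution is their proof.

\begin{enumerate}[leftmargin=*,label=(\roman*),itemsep=4pt]
\item \textbf{A chain with one active link.}
We start from a separable function whose gradient norm is the distance to
$\{0,1\}^m$. The vertices whose first zero is in position $i$ lie in a common
cylinder, and these $m$ cylinders are disjoint. One bump on each cylinder
removes the critical points in it. Smoothness then follows from the chain
rule for a single bump, and the gradient barrier from two short cases
(Lemma~\ref{lem:chain}).

\item \textbf{Both terms from one construction.}
Each bump is the maximum of a concave quadratic on a dual path with $n$
edges. The choice $n=1$ gives the second term of \eqref{eq:rate}, and
$n\asymp LD_Y/\varepsilon$ gives the first. This proves the main theorem
of~\cite{song-xu} with no appeal to another lower bound
(Theorem~\ref{thm:main}).

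\item \textbf{An NC--SC consequence.}
Choosing $D_Y$ in terms of $\kappa$ gives the bounded-variance NC--SC bound
without a new instance or oracle (Corollary~\ref{cor:ncsc}).
\end{enumerate}

Table~\ref{tab:comparison} compares the scope of the NC--C constructions.

\begin{table}[t]
\centering
\caption{NC--C lower-bound constructions. The last column records whether
the stochastic bound is proved for mean-square-smooth (MSS) oracles with
same-sample batches.}
\label{tab:comparison}
\smallskip
\begin{tabular}{@{}lccc@{}}
\toprule
Reference & $\varepsilon^{-3}$ term & $\varepsilon^{-6}$ term & MSS\\
\midrule
Pan et al.~\cite{pan}; Zhang et al.~\cite{zxs} & proved & -- & --\\
Wu et al.~\cite{wu} & proved & proved & no\\
Song and Xu~\cite{song-xu} & assumed & proved & yes\\
This paper & proved & proved & yes\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notation.}
We write $[m]:=\{1,\dots,m\}$, and $\|\cdot\|$ for the Euclidean norm and the
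induced operator norm. A constant is universal if it depends on no problem
parameter and no dimension, and $a\asymp b$ means that $a/b$ lies between two
positive universal constants.

\paragraph{Organization.}
Section~\ref{sec:setup} recalls the model, and Section~\ref{sec:chain} builds
the value function. Section~\ref{sec:ncc} proves the main theorem, and
Section~\ref{sec:ncsc} derives the NC--SC bound. Two short appendices contain
the calculus.

\section{Problem setup and oracle complexity}\label{sec:setup}

The model is that of~\cite{song-xu}.

\subsection{Problem class and stationarity}

\begin{definition}[NC--C class]
The class $\NCC$ consists of the $C^1$ functions $F$ on $X\times Y$, where
$X$ and $Y$ are closed convex sets of any finite dimension containing the
origin, such that
\begin{enumerate}[label=(\roman*)]
\item $\nabla F$ is $L$-Lipschitz on $X\times Y$;
\item $F(x,\cdot)$ is concave for each $x\in X$;
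\item $\|y\|\le D_Y$ for all $y\in Y$;
\item $\Phi(0)-\inf_X\Phi\le\Delta$.
\end{enumerate}
\end{definition}

\begin{definition}[Stationarity measure]
The function $\Phi+L\|\cdot-x\|^2$ is strongly convex on $X$. Let $x^+$ be
its minimizer, and set $\SOS(x):=2L\|x-x^+\|$. This is the gradient norm at
$x$ of the Moreau envelope, with parameter $1/(2L)$, of $\Phi$ restricted to
$X$ \cite[Lemma~2.2]{davis}.
\end{definition}

\subsection{Oracle and algorithm class}

\begin{definition}[Mean-square-smooth oracle]
A \emph{$(\sigma,\bar L)$-oracle} for $F$ answers a query $z\in X\times Y$
with $F(z)$ and a random vector $G(z;\omega)$. For all $z,z'\in X\times Y$,
it satisfies $\E G(z;\omega)=\nabla F(z)$ and
\[
\E\|G(z;\omega)-\nabla F(z)\|^2\le\sigma^2,\qquad
\E\|G(z;\omega)-G(z';\omega)\|^2\le\bar L^2\|z-z'\|^2.
\]
\end{definition}

\begin{definition}[Zero-respecting algorithms with same-sample batches]
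In round $t$, an algorithm selects finitely many points of $X\times Y$, based
on earlier rounds and its own randomness. All of them are answered with one
sample $\omega_t$, drawn independently of the past. A coordinate is
\emph{revealed} once it has been nonzero in some returned vector $G$. The
algorithm is \emph{zero-respecting} if, almost surely, each query is
supported on coordinates revealed in earlier rounds, and the output
$\widehat x\in X$ is supported on revealed primal coordinates.
\end{definition}

\section{Hard-instance framework}\label{sec:chain}

This section defines the unscaled value function on $\R^m$, for any $m\ge1$.

\subsection{A separable function and disjoint bumps}

Let
\[
h(t):=\int_0^t\max\{-|s|,\,s-1\}\,ds,\qquad H(u):=\sum_{i=1}^mh(u_i).
\]
Thus $h'(t)=-|t|$ for $t\le1/2$ and $h'(t)=t-1$ for $t\ge1/2$. It follows
that $\nabla H$ is $1$-Lipschitz, that $\min h=h(1)=-1/4$, and that
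\begin{equation}\label{eq:dist}
\|\nabla H(u)\|=\dist(u,\{0,1\}^m).
\end{equation}

Fix a $C^\infty$ function $\theta:\R\to[0,1]$ equal to $1$ on
$(-\infty,1/16]$ and to $0$ on $[1/9,\infty)$. For $i\in[m]$, set
\[
\rho_i(u):=\sum_{j<i}(u_j-1)^2+u_i^2,\qquad
Z_i:=\{u\in\R^m:\rho_i(u)\le1/9\},
\]
and define
\begin{equation}\label{eq:bumps}
W_i(u):=\theta(\rho_i(u)),\qquad T_i(u):=u_iW_i(u),\qquad
V_i:=\tfrac12(W_i-T_i)^2+\tfrac12T_i^2.
\end{equation}
These three functions vanish outside the closed cylinder $Z_i$, and
\begin{equation}\label{eq:cylinder}
u\in Z_i\quad\Longrightarrow\quad
|u_i|\le\tfrac13\ \text{ and }\ u_j\ge\tfrac23\ \text{ for all }j<i.
\end{equation}
Hence $Z_1,\dots,Z_m$ are pairwise disjoint. In particular, \emph{every point
has a neighborhood on which the functions \eqref{eq:bumps} vanish for all but
at most one index $i$.}

\subsection{The gradient barrier}

\begin{lemma}[Properties of the chain]\label{lem:chain}
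There is a universal constant $K\ge1$ with the following properties, where
$\varphi:=8KH+\sum_{i=1}^mV_i$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{Derivative bounds.} The gradients and Hessians of $W_i$, $T_i$
and $V_i$ have norm at most $K$ on $\R^m$.
\item \textbf{Initial gap.} $\varphi(0)-\inf\varphi\le3Km$.
\item \textbf{Gradient barrier.} If $|u_m|\le1/2$, then
$\|\nabla\varphi(u)\|\ge1/2$.
\end{enumerate}
\end{lemma}

Appendix~\ref{app:chain} contains the proof. The reason for (iii) is that
$H$ dominates away from the vertices, while near a vertex whose first zero is
in position $i$, the bump $V_i$ slopes downward in $u_i$.

\section{The stochastic NC--C lower bound}\label{sec:ncc}

We now write each $V_i$ as a maximum over a dual path, and let the oracle
switch the edges of all paths on and off at random.

\subsection{Objective and stochastic oracle}

Let $n\ge1$ be an integer. The unscaled dual variable is
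$v=(v^1,\dots,v^m)$, with $v^i=(v^i_0,\dots,v^i_n)\in\R^{n+1}$. It ranges over
$\mathcal V:=\{v:\|v\|_\infty\le3,\ \|v\|\le3\sqrt n\}$. Define
\begin{align*}
g(u,v)&:=8KH(u)+\sum_{i=1}^m\bigl(W_i(u)v^i_0-T_i(u)v^i_n\bigr),\\
Q(v)&:=\frac12\sum_{i=1}^m
\Bigl((v^i_0)^2+n\sum_{j=1}^n(v^i_j-v^i_{j-1})^2\Bigr).
\end{align*}

Throughout this section, $c_0:=1/(756K)$ and
\begin{equation}\label{eq:range}
L,\Delta,D_Y>0,\qquad \bar L\ge L,\qquad
0\le\sigma\le\frac{D_Y\bar L}{4},\qquad
0<\varepsilon\le c_0\min\{\sqrt{L\Delta},LD_Y\}.
\end{equation}
Set
\[
\beta:=\frac{252K\varepsilon}{L},\qquad
\alpha:=6\beta\varepsilon,\qquad
m:=\Bigl\lfloor\frac{\Delta}{3K\alpha}\Bigr\rfloor,\qquad
n_*:=\Bigl\lfloor\frac{D_Y}{3\beta}\Bigr\rfloor.
\]
Since $3K\alpha=4536K^2\varepsilon^2/L\le\Delta$ and
$3\beta=756K\varepsilon/L\le D_Y$, we have $m,n_*\ge1$. For $n\in[n_*]$, let
\[
\zeta:=\frac{3\sqrt n}{D_Y},\qquad
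\lambda:=5n\alpha\zeta^2=\frac{45\alpha n^2}{D_Y^2},\qquad
\frac1p:=1+\frac{\sigma^2}{\lambda^2D_Y^2}.
\]
Take $X:=\R^m$ and $Y:=\zeta^{-1}\mathcal V$. With
$\omega\sim\operatorname{Bernoulli}(p)$, the objective and the oracle are
\begin{equation}\label{eq:instance}
\begin{aligned}
F(x,y)&:=\alpha\bigl[g(x/\beta,\zeta y)-Q(\zeta y)\bigr],\\
G(x,y;\omega)&:=\alpha\,\nabla_{(x,y)}
\Bigl[g(x/\beta,\zeta y)-\frac\omega pQ(\zeta y)\Bigr].
\end{aligned}
\end{equation}

\begin{lemma}[Admissibility and stationarity barrier]\label{lem:instance}
Under \eqref{eq:range}, for every $n\in[n_*]$:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\Phi(x)=\alpha\varphi(x/\beta)$ and $F\in\NCC$;
\item $G$ defines a $(\sigma,\bar L)$-oracle for $F$;
\item $\SOS(x)\ge3\varepsilon$ whenever $x_m=0$.
\end{enumerate}
\end{lemma}

The verification is in Appendix~\ref{app:instance}. The set $Y$ is a ball
when $n=1$. For every $n$ it is invariant under sign changes of coordinates,
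so projection onto $Y$ never enlarges a support. The bounds below therefore
also cover projected methods.

\subsection{Coordinate revelation}

\begin{lemma}[Successful rounds]\label{lem:progress}
On the instance \eqref{eq:instance}, a zero-respecting algorithm cannot reveal
$x_m$ until at least $mn$ rounds have had $\omega_t=1$.
\end{lemma}

\begin{proof}
Scaling does not change supports, so we use $u=x/\beta$ and $v=\zeta y$.
A response then has the support of $\nabla f$, where $f:=g-(\omega/p)Q$.
Order the coordinates as
\[
v^1_0,\dots,v^1_n,\ u_1,\ v^2_0,\dots,v^2_n,\ u_2,\ \dots,\
v^m_0,\dots,v^m_n,\ u_m,
\]
and call the $mn$ coordinates $v^i_j$ with $j\ge1$ \emph{gated}. At a point
where the coordinate of differentiation and all later coordinates vanish,
\begin{equation}\label{eq:frontier}
\frac{\partial f}{\partial v^i_0}=W_i(u),\qquad
\frac{\partial f}{\partial v^i_j}=\frac\omega p\,n\,v^i_{j-1}\quad(j\in[n]),
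\qquad
\frac{\partial f}{\partial u_i}=-W_i(u)\,v^i_n.
\end{equation}
The second formula uses that $T_i=0$ when $u_i=0$. For the third, earlier
blocks do not involve $u_i$ and later dual blocks are zero. Moreover, at
$u_i=0$ we have $h'(u_i)=0$, $\partial_iW_i=2u_i\theta'(\rho_i)=0$ and
$\partial_iT_i=W_i$.

Each derivative in \eqref{eq:frontier} is zero if there is a preceding
coordinate and it vanishes too. For the first formula, this is because
$u_{i-1}=0$ forces $W_i(u)=0$ by \eqref{eq:cylinder}. Thus a query supported
on the first $k$ positions has a response supported on the first $k+1$.
If position $k+1$ is gated and $\omega=0$, the response is supported on the
first $k$.

Let $k_t$ be the largest position revealed by the end of round $t$, with
$k_0=0$. All queries of round $t$ are supported on the first $k_{t-1}$
positions and share $\omega_t$. Hence $k_t\le k_{t-1}+1$, and a step onto a
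gated position requires $\omega_t=1$. Reaching $u_m$ takes $mn$ such steps.
\end{proof}

\subsection{Complexity lower bound}

\begin{proposition}[Lower bound for a given path length]\label{prop:fixed}
Assume \eqref{eq:range} and let $n\in[n_*]$. Any zero-respecting randomized
algorithm that uses at most $mn/(2p)$ rounds on \eqref{eq:instance} has
$\E[\SOS(\widehat x)]\ge3\varepsilon/2$.
\end{proposition}

\begin{proof}
Let $N:=\lfloor mn/(2p)\rfloor$, and draw $\omega_1,\dots,\omega_N$ whether or
not the algorithm uses them all. By Lemma~\ref{lem:progress} and Markov's
inequality,
\[
\Pr(\widehat x_m\ne0)\le\Pr\Bigl(\sum_{t=1}^N\omega_t\ge mn\Bigr)
\le\frac{Np}{mn}\le\frac12.
\]
Now apply Lemma~\ref{lem:instance}(iii).
\end{proof}

\begin{theorem}[Stochastic NC--C lower bound]\label{thm:main}
There are universal constants $c,c_0>0$ such that, for all parameters
satisfying \eqref{eq:range}, some $F\in\NCC$ with unconstrained primal
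variable and some $(\sigma,\bar L)$-oracle for $F$ have the following
property. Every zero-respecting randomized algorithm that uses at most
\[
c\left(\frac{L^2D_Y\Delta}{\varepsilon^3}
+\frac{L^3D_Y^2\Delta\sigma^2}{\varepsilon^6}\right)
\]
rounds has $\E[\SOS(\widehat x)]>\varepsilon$, and hence
$\E[\SOS(\widehat x)^2]>\varepsilon^2$.
\end{theorem}

\begin{proof}
Since $m,n_*\ge1$, we have $m\ge\Delta/(6K\alpha)$ and $n_*\ge D_Y/(6\beta)$.
For $n=n_*$, the bound $p\le1$ gives
\[
\frac{mn}{2p}\ge\frac{D_Y\Delta}{72K\alpha\beta}
=c_1\frac{L^2D_Y\Delta}{\varepsilon^3}.
\]
For $n=1$, the bound $1/p\ge\sigma^2D_Y^2/(45\alpha)^2$ gives
\[
\frac{mn}{2p}\ge\frac{D_Y^2\Delta\sigma^2}{12\cdot45^2K\alpha^3}
=c_2\frac{L^3D_Y^2\Delta\sigma^2}{\varepsilon^6}.
\]
The constants $c_1,c_2>0$ are universal because $\beta=252K\varepsilon/L$ and
$\alpha=1512K\varepsilon^2/L$. Put $c:=\frac12\min\{c_1,c_2\}$ and apply
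Proposition~\ref{prop:fixed} with whichever $n\in\{1,n_*\}$ gives the larger
bound. Jensen's inequality gives the statement on the second moment.
\end{proof}

A round contains at least one query, so the same bound holds for the number
of gradient evaluations.

\section{A stochastic NC--SC lower bound}\label{sec:ncsc}

The instances above are strongly concave in $y$, with a modulus that does
not depend on $n$.

\begin{corollary}[Bounded-variance NC--SC lower bound]\label{cor:ncsc}
There are universal constants $c',\kappa_0>0$ with the following property.
Let $L,\mu,\Delta>0$, $\kappa:=L/\mu\ge\kappa_0$, $\sigma\ge0$ and
$0<\varepsilon\le c_0\sqrt{L\Delta}$. Then there are an objective with
$L$-Lipschitz gradient, $\mu$-strongly concave in $y$ and with initial gap at
most $\Delta$, and an unbiased oracle of variance at most $\sigma^2$, on which
every zero-respecting randomized algorithm using at most
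$c'(L\Delta\sqrt\kappa\,\varepsilon^{-2}
+L\Delta\kappa\sigma^2\varepsilon^{-4})$
rounds has $\E[\SOS(\widehat x)]>\varepsilon$.
\end{corollary}

\begin{proof}
By Cauchy--Schwarz,
$(v^i_k)^2\le2(v^i_0)^2+2n\sum_{j=1}^n(v^i_j-v^i_{j-1})^2$ for each $k$.
Summing over $i$ and $k$ gives $\|v\|^2\le4(n+1)Q(v)\le8nQ(v)$. So
$F(x,\cdot)$ is strongly concave with modulus
$\alpha\zeta^2/(4n)=9\alpha/(4D_Y^2)$. This equals $\mu$ for
$D_Y:=\frac32\sqrt{\alpha/\mu}\asymp\sqrt\kappa\,\varepsilon/L$. With
$\bar L:=\max\{L,4\sigma/D_Y\}$ and $\kappa_0$ large enough, \eqref{eq:range}
holds. Substitute this $D_Y$ into Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}

Couplings with disjoint supports reduce the analysis of a long chain to that
of one dual block. The two terms of the NC--C lower bound then come from the
longest and the shortest admissible path in the same construction. We have
not revisited the separate $\kappa^{3/2}\varepsilon^{-3}$ NC--SC bound under
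mean-square smoothness~\cite{zwy,song-xu}. As in~\cite{song-xu}, all results
concern zero-respecting algorithms.

\appendix

\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

\paragraph{(i) Derivative bounds.}
Each of $W_i,T_i,V_i$ has the form $\psi(\rho_i(u),u_i)$, where $\psi$ is one
of three fixed smooth functions on $\R^2$. Outside $Z_i$ its derivatives
vanish. On $Z_i$, the pair $(\rho_i,u_i)$ lies in the compact set
$[0,\frac19]\times[-\frac13,\frac13]$, while
$\|\nabla\rho_i\|=2\sqrt{\rho_i}\le1$ and $\|\nabla^2\rho_i\|=2$. The chain
rule bounds the gradient and the Hessian by a constant $K\ge1$ that depends
only on $\theta$.

\paragraph{(ii) Initial gap.}
The origin lies in $Z_1$, so $\varphi(0)=V_1(0)=1/2$. Since $h\ge-1/4$ and
$V_i\ge0$, we have $\varphi\ge-2Km$. Finally, $2Km+1/2\le3Km$.

\paragraph{(iii) Gradient barrier.}
Suppose first that $\dist(u,\{0,1\}^m)\ge1/4$. At most one $\nabla V_i(u)$ is
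nonzero, so \eqref{eq:dist} and (i) give $\|\nabla\varphi(u)\|\ge2K-K\ge1$.

Otherwise $\|u-s\|<1/4$ for some $s\in\{0,1\}^m$, and $s_m=0$ because
$|u_m|\le1/2$. Let $i$ be the first index with $s_i=0$. Then
$\rho_i(u)\le\|u-s\|^2<1/16$. Near $u$, therefore, $W_i=1$ and
$\varphi=8KH+\frac12(1-u_i)^2+\frac12u_i^2$. Since $|u_i|<1/4$,
\[
\partial_i\varphi(u)=-8K|u_i|+2u_i-1\le-\tfrac12.
\]
In both cases $\|\nabla\varphi(u)\|\ge1/2$. \qed

\section{Proof of Lemma~\ref{lem:instance}}\label{app:instance}

\paragraph{(i) Value function and class membership.}
Fix $u$, and first maximize $g(u,v)-Q(v)$ without constraints. In the free
variables $v^i_0$ and $d_j:=v^i_j-v^i_{j-1}$, $j\in[n]$, block $i$ contributes
\[
(W_i-T_i)v^i_0-\tfrac12(v^i_0)^2
+\sum_{j=1}^n\Bigl(-T_id_j-\frac n2d_j^2\Bigr).
\]
Its maximum is $\frac12(W_i-T_i)^2+\frac12T_i^2=V_i$, attained at
$v^i_0=W_i-T_i$ and $d_j=-T_i/n$, that is, at
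\[
v^i_j=W_i(u)\bigl(1-u_i-ju_i/n\bigr),\qquad 0\le j\le n.
\]
By \eqref{eq:cylinder}, at most one block of this maximizer is nonzero, and
its entries have absolute value at most $2$. Its norm is thus at most
$2\sqrt{n+1}\le3\sqrt n$, so it lies in $\mathcal V$. Hence
$\Phi(x)=\alpha\varphi(x/\beta)$, and Lemma~\ref{lem:chain}(ii) bounds the
initial gap by $3Km\alpha\le\Delta$. The function $F(x,\cdot)$ is concave
because $g$ is affine in $v$ and $Q$ is convex. The radius of $Y$ is at most
$3\sqrt n/\zeta=D_Y$.

It remains to check smoothness. On the convex set $\R^m\times\mathcal V$, the
joint Hessian of $W_i(u)v^i_0$ has norm at most
$|v^i_0|\,\|\nabla^2W_i\|+\|\nabla W_i\|\le4K$, and the same bound holds for
$T_i(u)v^i_n$. At most one index contributes near any point, so $\nabla g$ is
Lipschitz with constant $8K+4K+4K=16K$. The inequality
$(a-b)^2\le2a^2+2b^2$ gives $\|\nabla^2Q\|\le1+4n\le5n$. Since $n\le n_*$, we
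have $\zeta^2\le n\zeta^2=9n^2/D_Y^2\le\beta^{-2}$. Therefore
\begin{equation}\label{eq:lip}
\operatorname{Lip}(\nabla F)\le\frac{16K\alpha}{\beta^2}+5n\alpha\zeta^2
\le\frac{21K\alpha}{\beta^2}=\frac L2.
\end{equation}

\paragraph{(ii) Oracle conditions.}
The constant matrix $A:=\alpha\zeta^2\nabla^2Q$ has norm at most $\lambda$,
and for $z=(x,y)$,
\[
G(z;\omega)=\nabla F(z)+(1-\omega/p)\,(0,Ay).
\]
The factor $1-\omega/p$ has mean zero and second moment
$1/p-1=\sigma^2/(\lambda D_Y)^2$. So $G$ is unbiased, and
$\|Ay\|\le\lambda D_Y$ bounds its variance by $\sigma^2$. The same two
moments and \eqref{eq:lip} give
\[
\E\|G(z;\omega)-G(z';\omega)\|^2
\le\Bigl(\frac{L^2}{4}+\frac{\sigma^2}{D_Y^2}\Bigr)\|z-z'\|^2
\le\bar L^2\|z-z'\|^2.
\]

\paragraph{(iii) Stationarity barrier.}
Let $x_m=0$. If $|x^+_m|>\beta/2$, then
$\SOS(x)=2L\|x-x^+\|>L\beta>3\varepsilon$. Suppose instead that
$|x^+_m|\le\beta/2$. Since $\Phi$ is differentiable and $X=\R^m$, optimality
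of $x^+$ gives $2L(x-x^+)=\nabla\Phi(x^+)$. By Lemma~\ref{lem:chain}(iii),
\[
\SOS(x)=\frac\alpha\beta\,\|\nabla\varphi(x^+/\beta)\|
\ge\frac{\alpha}{2\beta}=3\varepsilon.
\]
This completes the proof. \qed

\end{document}
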